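# Starting afresh: A short proof that forgetful players learn minimal curb sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hurkens (1994, 1995) studied players of a finite game who remember the last $K$ periods and may choose any best reply to an independent belief on the strategies they remember. He showed that, for large $K$, the ergodic sets of this process correspond one-to-one to the minimal curb sets. We give a shorter proof, in which a single construction is applied twice. It is elementary and needs less memory than the original. With a separate argument we show that $K\ge M+2$ also suffices, where $M$ is the size of the largest strategy set. For each $M\geq 3$ there is a game in which $K=M-2$ does not suffice.

## 1 Introduction

A curb set (Basu and Weibull (1991)) is a product of strategy sets that no best reply can leave, as long as beliefs are concentrated on it. Hurkens (1994, 1995) gave the minimal curb sets a dynamic foundation. If the players of a finite game best respond to sufficiently diverse beliefs about a bounded but long enough past, then every ergodic set of the process lies within a minimal curb set, and every minimal curb set supports exactly one ergodic set.

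Similar results have since been obtained for other processes. Young (1998) treats adaptive play with sampling. Kets and Voorneveld (2008) let players favour recent choices and arrive at minimal prep sets. Saran and Serrano (2012) study regret matching, and Aurell and Karreskog (2020) study recency weighted sampling. For Hurkens' own process the simplest proof known to us is the original one, and we compare our argument with it.[^1]

That proof steers the process through three different stages. New best replies are played until the recent strategies span a curb set. Next, a list of profiles spanning a minimal curb set is played. Finally, one profile is repeated until everything else has been forgotten.

We show that the first stage can do all the work. Let the players start from one profile, disregard what came before it, and try new best replies whenever they can. After $K$ periods their entire memory is determined by that one profile. One such restart brings a minimal curb set into view. A second restart, from a best reply to that set, moves the process into the set and erases its past, which gives uniqueness as well.

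The proof is simpler in three respects. First, the second and third stages disappear, together with the spanning lists and the need to keep them in memory. Second, we do not use the fact that each strategy in a minimal curb set is a best reply within that set. Third, the length of the memory enters at one point only, and the bound drops by $\max_i|S_i|$ periods.

The idea of adding best replies until none is new is Hurkens', as is the count of the steps this takes. The same iteration is used by Benisch, Davis and Sandholm (2010) to compute the smallest curb set containing a given strategy, and it appears for Boolean networks in Gadouleau, Paulevé and Riva (2024). Driving different states to a common one is a standard device for Markov chains. Our contribution is to let the first idea carry out the second.

Section 2 fixes notation and section 3 describes the process. Section 4 contains the theorem and its complete proof. Section 5, which is not needed for that proof, treats other reply rules and shorter memories. Section 6 concludes.

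[^1]: References to Hurkens' proof and to his numbered results are to the 1994 discussion paper.

## 2 Preliminaries

Consider a finite $n$-person game with pure strategy sets $S_1,\dots,S_n$, and let $S=\prod_i S_i$ and $M=\max_i|S_i|$. For a non-empty set or sequence $X$ of profiles, let $X_i$ be the set of strategies of player $i$ that occur in $X$, and put $\operatorname{span}(X)=\prod_i X_i$.

Let $B_i(X)$ consist of the pure strategies of player $i$ that are best replies to at least one belief in $\prod_{j\ne i}\Delta(X_j)$, and put $B(X)=\prod_i B_i(X)$. Best replies exist, and a larger span admits more beliefs. Hence

$$B(X)\neq\emptyset,\qquad \operatorname{span}(X)\subset\operatorname{span}(Y)\ \Rightarrow\ B(X)\subset B(Y). \tag{2.1}$$

**Definition 1.** *A curb set is a non-empty product set $C\subset S$ with $B(C)\subset C$. It is minimal if no proper subset is a curb set.*

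The set $S$ is a curb set. By finiteness, every curb set contains a minimal one.

In a finite Markov chain, write $h\rightsquigarrow h'$ if $h'$ can be reached from $h$ with positive probability. A set of states is *closed* if the chain cannot leave it. The *ergodic sets* are the minimal non-empty closed sets, so every non-empty closed set contains one. Since intersections of closed sets are closed, an ergodic set that meets a closed set is contained in it. In particular, two ergodic sets that meet are equal.

## 3 The learning process

The game is played once in each period. The state is the *history* $h\in S^K$ of the last $K$ profiles, oldest first. Each player chooses a best reply to some belief on the strategies in $h$, and every combination of such replies has positive probability.

**Definition 2.** *$\mathcal P$ is the set of transition matrices $P$ on $S^K$ such that, for every $h=(s^1,\dots,s^K)$,*

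$$P(h,h')>0\quad\Leftrightarrow\quad h'=(s^2,\dots,s^K,s)\ \text{ for some } s\in B(h).$$

This is the class in Hurkens' Definition 2. If $C$ is a curb set, then $C^K$ is closed, because $h\in C^K$ implies $B(h)\subset B(C)\subset C$.

## 4 Ergodic sets

The following is Hurkens' Theorem 2. His proof takes the memory to be at least $\underline K+M$.

**Theorem 1.** *Let $\underline K=1+\sum_i(|S_i|-1)$. For every $K\ge\underline K$ and every $P\in\mathcal P$:*

*(i) each ergodic set is contained in $C^K$ for some minimal curb set $C$;*

*(ii) for each minimal curb set $C$, exactly one ergodic set is contained in $C^K$.*

A finite Markov chain enters an ergodic set with probability one (Kemeny and Snell (1976)). So we obtain at once

**Corollary 1.** *If $K\geq\underline K$ and $P\in\mathcal P$, then from any initial history play almost surely enters a minimal curb set and stays there.*

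The reason behind the theorem is that players are always free to ignore the older part of their memory. If they do so for $K$ periods, that part is gone.

**Proof of Theorem 1.** For each $s\in S$ fix a history $g(s)=(s^1,\dots,s^K)$, the *restart* from $s$, by taking $s^1=s$ and

$$s^{t+1}\in B(s^1,\dots,s^t),\quad\text{outside }\operatorname{span}(s^1,\dots,s^t)\text{ whenever possible.}$$

Restarts have two properties.

(a) *If $s\in B(h)$, then $h\rightsquigarrow g(s)$.* Indeed, $s^1,\dots,s^K$ can be played in turn, by (2.1), since $s^1,\dots,s^t$ are still in memory when $s^{t+1}$ is due.

(b) *The span of $g(s)$ contains a curb set.* Otherwise no $\operatorname{span}(s^1,\dots,s^t)$ is a curb set, so each of $s^2,\dots,s^K$ brings in a new strategy. Only $\underline K-1$ strategies are missing from $s^1$, so the span of $g(s)$ is $S$. But $S$ is a curb set.

Let $Z$ be an ergodic set. By (a) and (b), it contains a history $h$ whose span contains a minimal curb set $C$. Then $B(C)\subset B(h)$, so (a) gives

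$$g(c)\in Z\quad\text{for every } c\in B(C). \tag{4.1}$$

Since $B(C)\subset C$, the successive entries of such a $g(c)$ all lie in $C$. Thus $Z$ meets the closed set $C^K$, and $Z\subset C^K$. This is (i).

Now let $D$ be a minimal curb set. The closed set $D^K$ contains an ergodic set. For any ergodic $Z\subset D^K$, the set $C$ found above satisfies $C\subset\operatorname{span}(h)\subset D$, so $C=D$. By (4.1), any two ergodic sets in $D^K$ therefore meet, and so they are equal. This is (ii). □

The proof also identifies the ergodic set in $C^K$. It consists of the histories that can be reached from $g(c)$, for any one $c\in B(C)$.

**Example.** Consider the game in Figure 1, with $K=\underline K=5$.

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 2,2 | 2,0 | 2,0 |
| **1** | 0,2 | 3,0 | 0,3 |
| **2** | 0,2 | 0,3 | 3,0 |

*Figure 1.*

A possible restart from the profile $11$ is $(11,12,02,20,00)$. Its span contains the minimal curb set $\{00\}$. The second restart is $g(00)=(00,\dots,00)$, which is absorbing.

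## 5 Variations

### 5.1 Other reply rules

The proof uses nothing about best replies except (2.1). It therefore applies to any map $B$ that satisfies (2.1), with Definitions 1 and 2 read in terms of that map. Allowing correlated beliefs on $\operatorname{span}(X)$ gives Hurkens' Theorem 5 on primitive formations. Allowing only undominated best replies gives the corresponding result for minimal curb\* sets.

We may also add transitions, provided that $C^K$ stays closed for every minimal curb set $C$. So (i) and (ii) continue to hold in the presence of Hurkens' mimickers and sophisticated players.

### 5.2 Shorter memories

Hurkens does not claim that his bound is sharp. Both his bound and $\underline K$ grow with the number of players. This can be avoided, at the price of a longer argument in place of (b).

**Theorem 2.** *Statements (i) and (ii) hold for every $K\ge M+2$ and every $P\in\mathcal P$.*

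We will follow a sequence of best replies at two speeds, as in Floyd's method for finding cycles (Knuth (1969), section 3.1), and keep all profiles between the two positions in memory.

**Proof.** The proof of Theorem 1 used the size of $K$ only to find, in each ergodic set, a history whose span contains a curb set. It suffices to reach such a history from an arbitrary $h$.

Choose $x^1\in B(h)$ and $x^{j+1}\in B(x^j)$, with $x^{j+1}$ depending only on $x^j$. This sequence is eventually periodic. Divide time into rounds of $K$ periods. Since $K-2\geq M$, each player can assign distinct *slots*, among periods $2,\dots,K-1$ of a round, to his strategies. Round $k$ is to be played as follows.

- In the first period $x^k$ is played, and in the last period $x^{2k}$.
- In any other period, each player uses the strategy assigned to that slot, if there is one and it is a best reply given the current history. Otherwise he uses any best reply.

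Call a strategy or profile *remembered* if it occurs in the span of the current history. A strategy played in its slot in two consecutive rounds is remembered throughout the second.

We claim that round $k$ is feasible and that, for $k<j<2k$, all strategies in $x^j$ are played in their slots in round $k$. This holds for $k=1$, because $x^1$ is still remembered in the last period. Assume the claim for $k$. Round $k+1$ can open with $x^{k+1}$, since $x^k$ was played $K$ periods earlier.

The profiles $x^{k+1},\dots,x^{2k}$ are then remembered in periods $2,\dots,K$ of round $k+1$. For $x^{k+1}$ and $x^{2k}$ this is so because they have just been played. For $k+1<j<2k$ it follows by induction on $j$: if $x^{j-1}$ is remembered in these periods, then the strategies in $x^j$ are played in their slots, as they were in round $k$.

Consequently the strategies in $x^{k+2},\dots,x^{2k+1}$ are all played in their slots in round $k+1$. In particular $x^{2k+1}$ is remembered in the last period, so the round can close with $x^{2k+2}$. This proves the claim.

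Let $F$ be the product set of profiles that are remembered in all but finitely many periods. A profile on the cycle of the sequence $(x^j)$ occurs among $x^{k+1},\dots,x^{2k-1}$ for all large $k$. By the claim it belongs to $F$, so $F\neq\emptyset$. From some period on, all of $F$ is remembered. Each strategy in $B_i(F)$ is then played in its slot in every later round, and so lies in $F_i$. Hence $F$ is a curb set, and all late histories have a span that contains it. □

The bound cannot be lowered by much, as we see by extending Figure 1 along the lines of Hurkens' Figure 6. Two players have strategies $0,1,\dots,m$, where $m=M-1\ge2$. Strategy 0 always pays 2. When both players use non-zero strategies, player 1 earns $2m-1$ if $s_1=s_2$, and player 2 earns $2m-1$ if $s_2\equiv s_1+1 \pmod m$. All other payoffs are zero.

The only best reply to 0 is 0. A curb set without the strategy 0 would contain $1,\dots,m$ for both players, as one sees by following best replies to pure strategies. But the best reply to the uniform belief on $1,\dots,m$ is 0, since $(2m-1)/m<2$. So $\{00\}$ is the only minimal curb set.

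Now let $K\le m-1=M-2$, and take a history in which 0 does not occur. Every belief gives some non-zero strategy probability at least $1/(m-1)$, and $(2m-1)/(m-1)>2$, so 0 is not a best reply. These histories therefore form a closed set, and (i) fails.

## 6 Concluding remarks

Hurkens' characterization rests on two observations. With enough memory, the players can come to remember a whole curb set. With any memory, they can overwrite their past by a history that depends on a single profile. The restart accomplishes both.

For $M\geq3$, consider the least memory length from which (i) and (ii) hold in all finite games with at most $M$ strategies per player. Section 5.2 places it between $M-1$ and $M+2$. We have not determined its exact value.
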